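# Optimal User-Level Private Convex Optimization in One Pass, Beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization (SCO) under user-level differential privacy (DP), with $n$ users, $m$ samples per user, and losses that are Lipschitz in an $\ell_p$ norm on $\mathbb R^d$. For non-smooth losses and $p<2$, the fastest published optimal algorithms take about $n^{3/2}$ subgradients when $d=n$, even for $m=1$. For every $p\in[1,2]$, we give an algorithm that computes *at most one subgradient per sample* and attains excess risk
$$\widetilde O\Big(\frac1{\sqrt{nm}}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n\sqrt m}\Big),$$
which is optimal up to logarithms. It needs no smoothness, works in every dimension, and requires only logarithmically many users. For $m=1$ it also gives the optimal rate under pure DP. The algorithm is a Hamiltonian dynamics that uses the privacy noise as a heat bath and learns its own metric.

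We then prove that this does not extend to monotone variational inequalities. In high dimension, a method with an unbiased oracle and concentrated-DP query points needs $\Omega(\sqrt d/(\varepsilon\alpha^2))$ oracle calls to reach accuracy $\alpha$. This is tight. In the same model, minimization needs only $\widetilde O(\sqrt d/(\varepsilon\alpha))$ calls.

## 1 Introduction

A person who contributes to a training set usually contributes many examples. *User-level differential privacy* hides all of them at once. Large models are often trained in a single pass over the data, so it matters whether this protection is compatible with a single pass.

The basic test case is *stochastic convex optimization*. Each of $n$ users holds $m$ i.i.d. samples from an unknown distribution $P$. We wish to minimize
$$F(x):=\mathbb E_{z\sim P}f(x,z)$$
over a convex set $\mathcal X\subset\mathbb R^d$. The *excess risk* of an output $\hat x$ is $\mathbb EF(\hat x)-F^*$, where $F^*:=\min_{\mathcal X}F$. Without privacy, one pass of stochastic mirror descent is optimal up to logarithms in each $\ell_p$ geometry with $p\le2$, and smoothness plays no role.

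With privacy, the optimal Euclidean rate is $1/\sqrt{nm}+\sqrt d/(\varepsilon n\sqrt m)$ up to logarithms [LSA+21, BS23, GKK+23, AL24]. Lowy, Liu and Asi [LLA24] greatly reduced the cost of attaining it. They left open whether linear time is possible, even for smooth losses. Ghazi, Kumar, Liu and Manurangsi [GKLM25] obtained linear time over an $\ell_\infty$ ball, for smooth losses with diagonally dominant Hessians. Recent work treats heavy tails and pure DP [Low26a, Low26b].

For non-smooth losses, the linear-time question was raised already for $m=1$ [BFGT20, AFKT21]. The algorithm of [CJJ+23] is nearly linear when $n\gtrsim d^2$, and it relies on Euclidean smoothing. Less is known for $p<2$, which includes sparse models and optimization over the simplex. There the optimal item-level rate is known [AFKT21, BGN21], but the published algorithms are slower. Treating an $\ell_1$ problem as a Euclidean one can inflate the error by a factor of $\sqrt d$.

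> **Question 1.** Is one pass enough for optimal private optimization in all of these geometries, without smoothness?

**Contribution 1.** The answer is yes, up to logarithmic factors in the risk (Theorem 2.1). Our algorithm covers every $p\in[1,2]$ and every $m$ and $d$. The question of [AL24, LLA24] is the special case of smooth losses with $p=2$. Corollary 2.2 treats pure DP.

| Work | Geometry | Samples per user | Smoothness | Gradients |
|---|---|---|---|---|
| [FKT20] | $p=2$ | $1$ | required | $n$ |
| [CJJ+23] | $p=2$ | $1$ | none | $n^{4/3}$ |
| [AFKT21] | $1\le p\le2$ | $1$ | none | $n^{3/2}$ |
| [LLA24] | $p=2$ | $m$ | required | $(nm)^{9/8}+n^{1/4}m^{5/4}$ |
| [LLA24] | $p=2$ | $m$ | none | $n^{11/8}m^{5/4}$ |
| **Theorem 2.1** | $1\le p\le2$ | $m$ | none | $nm$ |

*Table 1: Algorithms with optimal excess risk, for $n=d$, $\varepsilon=1$ and constant smoothness. Logarithms are omitted.*

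**Monotone problems.** Without privacy, the analysis of SGD applies almost unchanged to monotone variational inequalities (VIs), which model equilibria. With privacy, saddle-point problems and VIs have the same optimal rate as SCO when each sample is itself monotone [BGM23, BGM24]. The published non-smooth algorithms are again superlinear.

For $m=1$, our algorithm has two features of DP-SGD. Its accuracy uses only that the oracle is unbiased, and its whole sequence of query points is private. The second feature is needed in federated learning, where those points are sent to users.

> **Question 2.** Can an algorithm with these two features solve monotone VIs at the SCO rate in nearly linear time?

**Contribution 2.** Under concentrated DP, the answer is no (Theorem 3.1). In high dimension, plain noisy minibatch SGD is optimal for VIs up to a constant. For minimization, Theorem 2.1 beats it by a factor of nearly $1/\alpha$.

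### 1.1 Techniques

Our starting point is the binary tree mechanism [DNPR10, CSS11], which releases all prefix sums of the gradients with little noise. DP-FTRL [KMS+21] puts this noise in the *position* of the iterate, which gives a suboptimal rate. We put it in the *velocity*, and we weight the levels of the tree linearly.

With these weights, the velocity is exactly a sum of logarithmically many momenta. Each is pushed by the gradients and periodically replaced by a fresh Gaussian, as in Andersen's thermostat and hybrid Monte Carlo [And80, DKPR87]. The danger is that the noise keeps pumping energy into the system. However, every update is a shear, so it preserves volume even when the gradient is discontinuous. A change of variables in the style of Jarzynski's identity [Jar97] then bounds the energy that the noise can supply. The bound is about $d$ units, with only logarithmic dependence on the number of steps.

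For $p<2$, no fixed Euclidean metric gives the right rate. We therefore learn a diagonal metric, loosely as in AdaGrad [DHS11]. When a coordinate moves too fast, we quadruple its weight and discard its momentum. This one rule does three things:

- It keeps the sum of the gradients small in the dual norm.
- It pays for each increase of weight with discarded energy. The total weight, which controls sensitivity, can thus grow large only if the loss has dropped.
- It changes each coordinate only logarithmically often, so the volume argument survives a union bound over all histories of the metric.

For user-level privacy, we interleave the users' samples and aggregate long blocks by iterated clipping [BDKU20, KHJ21]. A private test checks that the users agree, following [DL09, AL24].

The lower bound uses a chain of hidden directions with a wall, as in parallel optimization [Nem94, BJL+19]. Menart and Nikolov [MN25] brought such instances, and group privacy, to private optimization. They proved a lower bound for optimizers that see only a proxy's private messages about minibatches. Algorithm 1 is not stated in that form, since it stores each gradient and reuses it in several later releases. Our new ingredient is a monotone field that is not a gradient. In it, a weak correlation with one direction reveals the next direction only rarely.

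### 1.2 Preliminaries

**Assumptions and notation.** Fix $p\in[1,2]$ and let $1/p+1/q=1$.

**Assumption 1.1.**

1. $\mathcal X$ is compact and convex, with $\ell_p$ diameter at most $R$.
2. $F$ is convex on $\mathbb R^d$. A measurable oracle satisfies $\|g(x,z)\|_q\le L$ for all $x,z$, and $\mathbb E_{z\sim P}\,g(x,z)\in\partial F(x)$.

Subgradients of convex $L$-Lipschitz losses on $\mathbb R^d$ satisfy item 2. Privacy will use only the bound on $\|g\|_q$. In the algorithms and proofs we rescale so that $L=R=1$.

Let $\Pi(x)$ be an $\ell_p$-nearest point of $\mathcal X$. Let $e(x)$ be a subgradient of $\operatorname{dist}_p(\cdot,\mathcal X)$. Both are chosen measurably. Put
$$\Phi:=F+\operatorname{dist}_p(\cdot,\mathcal X).$$
Then $\Phi$ is convex and $2$-Lipschitz, $\Phi=F$ on $\mathcal X$, and $F(\Pi(x))\le\Phi(x)$.

We write $a\circ v$ for the coordinatewise product, and
$$N:=nm,\qquad \Lambda:=100+\lceil\log_2(Nd)\rceil .$$
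The symbol $\lesssim$ hides absolute constants, and $C$ is a sufficiently large absolute constant.

**Differential privacy.** Two datasets are *neighbors* if they differ in the data of one user.

**Definition 1.2.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-user-level DP* if
$$\mathbb P(\mathcal A(\mathcal D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in O)+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $O$. It is *$\rho$-zCDP* [BS16] if, for all neighbors and all $a>1$, the Rényi divergence of order $a$ between the two output laws is at most $a\rho$.

### 1.3 Roadmap

Section 2 presents the algorithm, Section 3 the lower bound, and Section 4 some open problems. The appendices contain complete proofs.

## 2 An optimal one-pass algorithm for every $p\in[1,2]$

The algorithm runs $K$ phases of $T$ steps. Each phase shrinks a known bound $\Delta$ on the excess risk by a factor $1-\kappa$, until the bound reaches a floor $\Delta_*$. For a privacy parameter $\mu\in(0,1]$, set
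$$\kappa:=\frac1{10^4\Lambda^2},\qquad K:=10^4\Lambda^3,\qquad \Delta_*:=C\Big(\frac{\Lambda^5}{\sqrt N}+\frac{\Lambda^9\sqrt d}{\mu n\sqrt m}\Big).$$
If $\Delta_*\ge1$, any fixed point of $\mathcal X$ is good enough, so assume $\Delta_*<1$. Let $T=2^J$ be the largest power of two that is at most $N/K$.

The subroutine Sum adds the vectors in a block of the stream. On blocks of length at most $n$, it is the ordinary sum. On longer blocks, it is a clipped sum that also reports a *score* measuring disagreement among the users (Appendix B.1). On i.i.d. data, it returns the ordinary sum and score $0$ with high probability.

---

**Algorithm 1: Phase$(\bar x,\Delta)$**

1. Set $h=\dfrac1{T\Lambda^2\sqrt{2d}}$ and $\eta=\dfrac{48\Lambda^3\sqrt{2d}}{T\Delta}$. Draw $x_0$ uniformly from the $\ell_p$ ball of radius $1/N$ around $\bar x$.
2. Set $w_i=1/(2d)$ and $r_i=0$ for $i\in[d]$. Keep registers $y_0,\dots,y_J\in\mathbb R^d$. At all times, write $a_i=w_i^{1/p-1/2}$ and $v=y_0+\dots+y_J$.
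3. For $t=0,\dots,T-1$:
   - **(a) Refresh.** For each $j$ with $2^j\mid t$, draw $y_j\sim\mathcal N(0,I_d)$.
   - **(b) Release.** If $t>0$, let $2^b$ be the largest power of two dividing $t$. For $s\in(t-2^b,t]$, define $u_s$ by $u_{s,i}=a_iG_{s,i}\mathbf 1\{s>r_i\}$. Set $y_b\leftarrow y_b-\eta(J-b)\,\mathrm{Sum}((u_s)_s)$.
   - **(c) Promote.** For each $i$ with $|v_i|>\Lambda^2\sqrt{2dw_i}$, set $w_i\leftarrow4w_i$ and $r_i\leftarrow t$, and redraw $y_{0,i},\dots,y_{J,i}$ independently from $\mathcal N(0,1)$. If now $\sum_iw_i>1$, *stop early* and return $\Pi(x_t)$.
   - **(d) Move and query.** Set $x_{t+1}=x_t+h\,a\circ v$. With the next sample $z$, set $G_{t+1}=g(x_{t+1},z)+e(x_{t+1})$.
4. Return $\Pi\big(\frac1T\sum_{t=1}^Tx_t\big)$.

---

**Algorithm 2: One-pass user-level DP SCO**

1. Arrange the samples in a stream of $m$ rounds. In round $r$, each user contributes their $r$-th sample. The users appear in cyclic order, starting from an independent uniformly random user.
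2. Fix $x_{\rm init}\in\mathcal X$ and set $\bar x=x_{\rm init}$.
3. For $l=0,\dots,K-1$, set $\bar x\leftarrow\mathrm{Phase}(\bar x,\max\{(1-\kappa)^l,\Delta_*\})$, using stream positions $lT+1,\dots,(l+1)T$.
4. If $m=1$, output $\bar x$. Otherwise let $\sigma$ be the largest reported score, or $0$ if there is none. Output $\bar x$ if $\sigma+\mathrm{Lap}(66/\varepsilon)<n/16$, and output $x_{\rm init}$ if not.

---

**Theorem 2.1 (Privacy and utility of Algorithm 2).** *Grant Assumption 1.1. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $n\ge C\log(N/\delta)/\varepsilon$. With $\mu=\varepsilon/(4\sqrt{\log(10/\delta)})$, Algorithm 2 is $(\varepsilon,\delta)$-user-level DP, and its output satisfies*
$$\mathbb EF(\hat x)-F^*\lesssim LR\Big(\frac{\Lambda^5}{\sqrt{nm}}+\frac{\Lambda^9\sqrt{d\log(1/\delta)}}{\varepsilon n\sqrt m}\Big).$$
*It calls $g$ at most once per sample. It also uses $O(Nd\Lambda^2)$ arithmetic operations and $O(N)$ evaluations of $e$ and $\Pi$.*

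*If $m=1$, no condition on $n$ is needed. In that case, for every $\mu\in(0,1]$, the query points and the output are jointly $\mu^2/2$-zCDP, and the excess risk is $O(LR\Delta_*)$.*

**Corollary 2.2 (Pure DP).** *Grant Assumption 1.1, and let $m=1$ and $\varepsilon\in(0,1]$. There is an $(\varepsilon,0)$-DP algorithm that calls $g$ at most once per sample and has excess risk $LR\cdot\widetilde O\big(1/\sqrt n+d/(\varepsilon n)\big)$.*

**Remark 2.3 (Optimality).** For $p=2$, these rates match the lower bounds of [LSA+21] and [BST14] up to logarithms. The lower bounds transfer to $p<2$. Indeed, $\ell_p^d$ has a subspace of dimension $\Omega(d)$ that is $2$-isomorphic to Euclidean space [FLM77], and convex Lipschitz losses extend from a subspace by infimal convolution.

**Remark 2.4 (The $\ell_\infty$ ball).** The setting of [GKLM25] has $p=1$ and $R=\Theta(d)$. Theorem 2.1 gives $\widetilde O(d/\sqrt{nm}+d^{3/2}/(\varepsilon n\sqrt m))$. This matches their lower bound, including its dependence on $\varepsilon$, with no assumption on Hessians.

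Privacy follows from the tree structure. The data enter only in step (b), and each sample enters at most $J$ releases. Since $\sum_iw_i\le1$, Hölder's inequality gives
$$\|a\circ G\|_2\le\|G\|_q\qquad\text{for all }G\in\mathbb R^d.\tag{1}$$
Each release is therefore a Gaussian mechanism with small Euclidean sensitivity.

The excess risk bound rests on the next lemma. Call a run *exact* if Sum is replaced by the ordinary sum.

**Lemma 2.5 (One phase).** *Let $\bar x\in\mathcal X$ satisfy $F(\bar x)-F^*\le\Delta$. Suppose that $\Delta\sqrt T\ge10^5\Lambda^3$ and $\eta\le1$. With probability at least $1-e^{-\Lambda^2/4}$, an exact run of $\mathrm{Phase}(\bar x,\Delta)$ on i.i.d. samples returns a point $x$ with $F(x)-F^*\le(1-\kappa)\Delta$.*

The proof has two cases. If the phase runs to the end, then the gradient sums stay small and the path is short, so the average iterate is good. If it stops early, then much kinetic energy was discarded. The noise cannot have supplied that energy, so it came from a decrease of $\Phi$. The details are in Appendix B.

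## 3 A tight lower bound for monotone variational inequalities

In this section $m=1$, norms are Euclidean, and $\mathcal X$ is the unit ball. A sample is a measurable field $z$ on the ball of radius $5$, with $\|z(x)\|\le4$ everywhere. This larger ball contains the queries of Algorithm 1 with high probability.

A distribution $P$ over fields is *monotone* if $G(x):=\mathbb E_{z\sim P}\,z(x)$ satisfies $\langle G(x)-G(x'),x-x'\rangle\ge0$ for all $x,x'$. The error of $\hat x\in\mathcal X$ is
$$\operatorname{Gap}(\hat x):=\sup_{u\in\mathcal X}\langle G(u),\hat x-u\rangle .$$

An algorithm has $n$ samples and makes $M$ adaptive calls. Call $t$ chooses an index $i_t$ and a point $x_t$, and receives $z_{i_t}(x_t)$. The algorithm has *$\varepsilon$-private iterates* if $(x_1,\dots,x_M,\hat x)$ is $\varepsilon^2/2$-zCDP over all datasets of fields. It may reuse samples, hide the indices, correlate its noise, and keep any hidden state.

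**Theorem 3.1 (Lower bound).** *Let $k\ge C$ be a power of two and let $\varepsilon\in(0,1]$. Suppose that $k/\varepsilon\le d^{1/10}$ and $\log n\le d^{1/20}$. Consider an algorithm with $\varepsilon$-private iterates that makes*
$$M\le\frac{k\sqrt d}{3000\,\varepsilon}$$
*calls. Then, for some monotone $P$, its output on $n$ i.i.d. samples has $\mathbb E\operatorname{Gap}(\hat x)\ge1/(32\sqrt k)$.*

**Remark 3.2 (Tightness and separation).** Put $\alpha=1/\sqrt k$. Run $k$ steps of projected SGD on disjoint batches of size $\lceil\sqrt d/\varepsilon\rceil$, and privatize each batch mean with Gaussian noise. The noisy means have second moment $O(1)$, so the gap is $O(\alpha)$ [JNT11]. The complexity of VIs in this regime is therefore $\Theta(\sqrt d/(\varepsilon\alpha^2))$. By Theorem 2.1, minimization needs only $\widetilde O(\sqrt d/(\varepsilon\alpha))$ calls.

The hard field hides orthonormal directions $v_1,\dots,v_k$. A query with correlation at most $\rho$ with the unexplored directions reveals a further one with probability $O(\rho)$. By group privacy, reaching correlation $\rho$ with a direction takes about $\rho\sqrt d/\varepsilon$ answers that reveal it. The two factors of $\rho$ cancel, so each link of the chain costs about $\sqrt d/\varepsilon$ calls. The proof is in Appendix C.

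## 4 Conclusion

One subgradient per sample suffices for optimal user-level private SCO, up to logarithms, in every $\ell_p$ geometry with $p\le2$. The proof uses the fact that the field is a gradient. Theorem 3.1 shows that monotonicity alone would not suffice for methods of this kind.

Three questions remain. Can the logarithmic factors be removed? Does the result extend to the nuclear norm, or to every norm with a strongly convex regularizer? Can algorithms with non-private query points solve monotone problems in nearly linear time?

# Appendix

## A More preliminaries

We use three facts from [BS16].

- **(P1) Gaussian composition.** Suppose two adaptive processes release Gaussians with identity covariance. Suppose that, given any common history, their $t$-th means differ by at most $s_t$ in $\ell_2$. Then their Rényi divergence of order $a$ is at most $a\sum_ts_t^2/2$.
- **(P2) Conversion.** If the divergence of order $a$ is at most $a\rho$ for all $a>1$, then the DP inequality holds with parameters $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$.
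- **(P3) Group privacy.** For a $\rho$-zCDP algorithm and datasets that differ in $s$ users, the divergence of order $a$ is at most $as^2\rho$.

We also use the Azuma, McDiarmid and Chernoff inequalities. Finally, a uniformly random unit vector $v\in\mathbb R^D$ satisfies $\mathbb P(|v_1|>t)\le2e^{-Dt^2/2}$.

## B Proofs of results in Section 2

Every phase has $\Delta\ge\Delta_*$ and $T\ge N/(2K)$. For large $C$, this gives
$$\Delta\sqrt T\ge10^5\Lambda^3\qquad\text{and}\qquad\eta\le\frac{c\,\mu}{\Lambda^3\sqrt m},\tag{2}$$
where $c=O(1/C)$. In particular, the numerical hypotheses of Lemma 2.5 hold.

### B.1 The clipped sum

Consider a block of length $\ell>n$. Let $Y_o$ be the sum of the vectors $u_s$ that belong to user $o\in[n]$. Put
$$\tau:=24\Lambda\sqrt{\ell/n},\qquad\rho_r:=2^{\Lambda-r}\tau .$$
Let $\operatorname{clip}_\rho$ be projection onto the Euclidean ball of radius $\rho$. Let $\varphi$ equal $0$ on $[0,1/4]$, equal $1$ on $[1/2,\infty)$, and be linear in between. Starting from $c_0=0$, compute for $0\le r<\Lambda$
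$$c_{r+1}=c_r+\frac1n\sum_o\operatorname{clip}_{\rho_r}(Y_o-c_r),\qquad\sigma_r=\sum_o\varphi\Big(\frac{\|Y_o-c_r\|_2}{\rho_r}\Big).$$
Sum returns $nc_\Lambda$ and reports the score $\min\{n/8,\max_r\sigma_r\}$.

**Lemma B.1.** *Let $n\ge16$.*

1. *If every $Y_o$ has $\|Y_o\|_2\le2m$ and lies within $\tau/4$ of the mean $\bar Y$, then Sum returns $\sum_oY_o$ with score $0$.*
2. *Changing one $Y_o$ changes the score by at most $33$. If either score is below $n/8$, the returned vector changes by at most $8\tau$.*

*Proof.* In item 1, no vector is clipped, $c_r=\bar Y$ for all $r\ge1$, and every argument of $\varphi$ is at most $1/4$.

For item 2, there is nothing to prove if both scores equal $n/8$. So suppose the first input has $\sigma_r<n/8$ for all $r$. Mark the second input with primes. We show by induction that
$$\delta_r:=\|c_r-c'_r\|_2\le8\rho_r/n .$$
The center $c_{r+1}$ is the average of the terms $c_r+\operatorname{clip}_{\rho_r}(Y_o-c_r)$. Compare these terms in the two runs.

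- An unchanged user within $\rho_r/2$ of $c_r$ is clipped in neither run, because $\delta_r\le\rho_r/2$. Both terms equal $Y_o$.
- There are at most $n/8$ other unchanged users. Their terms differ by at most $\delta_r$, because the identity minus a convex projection is nonexpansive.
- The terms of the changed user differ by at most $\delta_r+2\rho_r$.

Hence $\delta_{r+1}\le\delta_r/4+2\rho_r/n\le8\rho_{r+1}/n$. It follows that $n\delta_\Lambda\le8\tau$. Also $|\sigma_r-\sigma'_r|\le1+4n\delta_r/\rho_r\le33$. ∎

### B.2 Privacy

*Proof of Theorem 2.1 (privacy).* Fix neighbors $\mathcal D,\mathcal D'$ and the order of the stream. The *transcript* consists of the initial perturbations and the contents of the registers after each step (b) and (c). It determines all query points, weights, promotions, stopping times and phase outputs. Given the past transcript, the only data-dependent entry is $y_b$ in step (b), which is Gaussian with identity covariance.

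Call a long block *bad* if its score on $\mathcal D$ is $n/8$. Define a hybrid that runs on $\mathcal D'$, except that on bad blocks it uses the vector that Sum returns on $\mathcal D$. Its final test uses the scores on $\mathcal D'$.

We compare the run on $\mathcal D$ with the hybrid. Fix a block length $\ell$. The released blocks of this length are disjoint.

If $\ell\le n$, each block contains at most two samples of the changed user. By (1), each of these changes the sum by at most $2$. The squared changes therefore total at most $8m$.

If $\ell>n$, there are at most $N/\ell$ blocks. By Lemma B.1, the squared changes total at most $64\tau^2N/\ell\lesssim\Lambda^2m$.

There are at most $\Lambda$ lengths, and each sum is multiplied by at most $\eta\Lambda$. The squared mean shifts thus total $O(\eta^2\Lambda^5m)$, with the largest $\eta$ among the phases. By (2), this is at most $\mu^2$.

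If $m=1$, there are no long blocks, and (P1) shows that the transcript is $\mu^2/2$-zCDP. Then (P2) gives $(\varepsilon,\delta)$-DP.

If $m>1$, then (P1) and (P2) show that the two transcripts are $(\varepsilon/2,\delta/10)$-indistinguishable. For a fixed transcript, the largest scores differ by at most $33$, so the Laplace test costs a further $\varepsilon/2$. Hence, for every event $O$,
$$\mathbb P_{\mathcal D}(O)\le e^\varepsilon\,\mathbb P_{\rm hyb}(O)+e^{\varepsilon/2}\delta/10 .$$

Now couple the hybrid with the true run on $\mathcal D'$ by using the same noise. They coincide unless a bad block occurs. If one occurs, both have $\sigma\ge n/8-33$. Both then output $x_{\rm init}$ unless the Laplace noise is below $33-n/16$. By the assumption on $n$, this has probability at most $\delta/10$. So $\mathbb P_{\rm hyb}(O)\le\mathbb P_{\mathcal D'}(O)+\delta/10$, which completes the proof. ∎

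### B.3 Proof of Lemma 2.5

Throughout this subsection, the run is exact. Draw the scalar Gaussians in advance, one for each triple $(t,j,i)$ and each of the steps (a) and (c). Let $E$ be the event that all of them have absolute value at most $\Lambda$. Since $J+1\le\Lambda$, we have $\mathbb P(E^c)\le4T\Lambda d\,e^{-\Lambda^2/2}$.

**Momenta.** Write $\lfloor t\rfloor_j:=2^j\lfloor t/2^j\rfloor$. Consider time $t$, after step (b) or after step (c). Let $\xi_{j,i}$ be the Gaussian most recently drawn into $y_{j,i}$, and define
$$\zeta_{j,i}:=\xi_{j,i}-\eta a_i\sum_{\max\{r_i,\lfloor t\rfloor_j\}<s\le t}G_{s,i}.\tag{3}$$

We claim that $v=\sum_j\zeta_j$. If bit $b$ of $t$ is $0$, then $y_{b,i}=\xi_{b,i}$. If it is $1$, let $I_b:=(\lfloor t\rfloor_{b+1},\lfloor t\rfloor_b]$. Then
$$y_{b,i}=\xi_{b,i}-\eta(J-b)a_i\sum_{s\in I_b,\ s>r_i}G_{s,i}.$$
The interval $(\lfloor t\rfloor_j,t]$ is the disjoint union of the blocks $I_b$ with $b<j$. So in the sum of (3) over $j$, the block $I_b$ appears exactly $J-b$ times. This proves the claim.

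The run therefore has a second description. Each Gaussian that is drawn starts a scalar *momentum*. The momentum is active until its register entry is redrawn, and is frozen afterwards. Step (d) consists of two updates:
$$x\leftarrow x+h\,a\circ\sum_j\zeta_j,\qquad\text{then}\qquad\zeta_j\leftarrow\zeta_j-\eta\,a\circ\big(g(x,z)+e(x)\big)\ \text{ for all }j.\tag{4}$$

**Lemma B.2 (Speed and gradient sums).** *On $E$, every move satisfies $\|x_{t+1}-x_t\|_p\le1/T$. If, in addition, the phase does not stop early, then $S_t:=\sum_{s\le t}G_s$ satisfies $\|S_t\|_q\le T\Delta/16$ for all $t\le T$.*

*Proof.* Put $B_i:=\Lambda^2\sqrt{2dw_i}\ge\Lambda^2$. After step (c), we have $|v_i|\le B_i$ for every $i$. For a coordinate that was just promoted, this follows from $E$. Hence $|a_iv_i|\le\Lambda^2\sqrt{2d}\,w_i^{1/p}$. Since $\sum_iw_i\le1$, the first claim follows from the choice of $h$.

For the second claim, fix $i$. Consider a maximal interval of times $r\le t<r'$ whose moves use the same weight $w_i$. Let
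$$A(t):=\eta a_i\sum_{r<s\le t}G_{s,i},\qquad A^*:=\max_{r\le t<r'}|A(t)| .$$
By (3), at each such time $t$,
$$(J+1)A(t)=\sum_j\xi_{j,i}-v_i+\sum_{j=0}^JA\big(\max\{r,\lfloor t\rfloor_j\}\big).$$
The term with $j=J$ is $A(r)=0$. Choosing $t$ to attain $A^*$ gives $(J+1)A^*\le2B_i+JA^*$, so $A^*\le2B_i$. The last gradient of the interval adds at most $2\eta\le B_i$.

Thus every partial sum of the $G_{s,i}$ over $(r,r']$ has absolute value at most
$$\frac{3B_i}{\eta a_i}=\frac{3\Lambda^2\sqrt{2d}}{\eta}\,w_i^{1/q}.$$
A coordinate has at most $\Lambda$ such intervals, and its weight only increases. The final weights sum to at most $1$. Hence $\|S_t\|_q\le3\Lambda^3\sqrt{2d}/\eta=T\Delta/16$. ∎

For a run that stops early, define
$$W:=\frac12\sum_{\text{all momenta}}\big[(\text{final value})^2-(\text{initial value})^2\big],\qquad Q:=\sum_{\text{momenta frozen in a step (c)}}(\text{final value})^2 .$$

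**Lemma B.3 (The noise supplies little energy).** *With probability at least $1-e^{-d\Lambda^2}$, the following holds: if $E$ occurs and the phase stops early, then $W\ge Q/4-4d\Lambda^2$.*

*Proof.* Condition on the samples. A *schedule* specifies the stopping time $t$ and the promotion times of each coordinate. A coordinate is promoted at most $\Lambda$ times. So there are at most $T(T+1)^{d\Lambda}\le2^{\Lambda+d\Lambda^2}$ possible schedules.

Fix a schedule. Consider the *forced* process, which uses the same random table but promotes and stops as the schedule says, whatever the value of $v$. In this process, the vectors $a$ and the active periods of the momenta are deterministic. Let $\xi\in\mathbb R^D$ list the initial values of its momenta, and let $\xi'$ list their final values.

View $(x,\text{all momenta})$ as a point of $\mathbb R^d\times\mathbb R^D$. The first update in (4) translates $x$ by a function of the momenta. The second translates the momenta by a measurable function of $x$. Both are bijections, and both preserve Lebesgue measure by Fubini's theorem. Hence $(x_0,\xi)\mapsto(x_t,\xi')$ preserves Lebesgue measure.

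Let $V(r)$ be the volume of an $\ell_p$ ball of radius $r$. The density of $(x_0,\xi)$ is at most $(2\pi)^{-D/2}e^{-\|\xi\|_2^2/2}/V(1/N)$, and $W=(\|\xi'\|_2^2-\|\xi\|_2^2)/2$. Changing variables gives
$$\mathbb E\Big[e^{Q/4-W}\mathbf 1\{\|x_t-\bar x\|_p\le2\}\Big]\le\frac{V(2)}{V(1/N)}\int\frac{e^{Q/4-\|\xi'\|_2^2/2}}{(2\pi)^{D/2}}\,d\xi'\le(2N)^d\,2^{d\Lambda^2/2}.$$
For the last step, note that $Q$ is the sum of the squares of at most $d\Lambda^2$ fixed coordinates of $\xi'$. Each of them contributes a factor $\sqrt2$ to the integral, and every other coordinate contributes $1$.

The true run agrees with the forced process for its own schedule. On $E$, Lemma B.2 gives $\|x_t-\bar x\|_p\le2$. By Markov's inequality and a union bound, the failure probability is at most
$$2^{\Lambda+d\Lambda^2}\,(2N)^d\,2^{d\Lambda^2/2}\,e^{-4d\Lambda^2}\le e^{-d\Lambda^2}.\qquad∎$$

*Proof of Lemma 2.5.* Let $x^*$ minimize $F$ over $\mathcal X$. Let $\bar G_t\in\partial\Phi(x_t)$ be the conditional mean of $G_t$ given the past. Then $\|G_t\|_q\le2$ and $\|G_t-\bar G_t\|_q\le2$.

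Apply the maximal form of Azuma's inequality, stopping at the first move longer than $1/T$. Except with probability $2e^{-\Lambda^2/2}$, on $E$ we have for all $t$
$$\sum_{s\le t}\langle\bar G_s-G_s,x_s-x^*\rangle\le6\Lambda\sqrt T,\qquad\sum_{s\le t}\langle\bar G_s-G_s,x_s-x_{s-1}\rangle\le\frac{2\Lambda}{\sqrt T}.\tag{5}$$
Assume that $E$, (5) and the conclusion of Lemma B.3 all hold. The total failure probability is at most $e^{-\Lambda^2/4}$.

*Case 1: the phase does not stop early.* We have $\|x_0-x^*\|_p\le2$. Summation by parts and Lemma B.2 give
$$\sum_{t=1}^T\langle G_t,x_t-x^*\rangle=\langle S_T,x_0-x^*\rangle+\sum_{t=1}^T\langle S_T-S_{t-1},x_t-x_{t-1}\rangle\le4\max_t\|S_t\|_q\le\frac{T\Delta}4 .$$
By convexity and (5),
$$\Phi\Big(\frac1T\sum_tx_t\Big)-F^*\le\frac\Delta4+\frac{6\Lambda}{\sqrt T}\le\frac\Delta2 .$$

*Case 2: the phase stops early at time $t$.* A promotion from weight $w_i$ raises the total weight by $3w_i$. It freezes momenta whose squares sum to at least $v_i^2/(J+1)\ge2d\Lambda^3w_i$. The total weight has risen by more than $1/2$, so $Q\ge d\Lambda^3/3$. Since $\Lambda\ge100$, Lemma B.3 gives
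$$W\ge d\Lambda^3/24 .$$

Next we bound $W$ from above. By (4) and (1), the gradient $G_s$ changes $\frac12\sum_j\|\zeta_j\|_2^2$ by
$$-\eta\langle a\circ G_s,v\rangle+\frac{J+1}2\eta^2\|a\circ G_s\|_2^2\le-\frac\eta h\langle G_s,x_s-x_{s-1}\rangle+2\Lambda\eta^2,$$
where $v$ is the velocity used for the move to $x_s$. These changes sum to $W$. Convexity gives $\Phi(x_s)-\Phi(x_{s-1})\le\langle\bar G_s,x_s-x_{s-1}\rangle$. Summing over $s\le t$ and using (5),
$$\Phi(x_t)-\Phi(x_0)\le-\frac h\eta W+2\Lambda h\eta T+\frac{2\Lambda}{\sqrt T}.$$
Now $h/\eta=\Delta/(96\Lambda^5d)$, $h\eta T=48\Lambda/(T\Delta)$ and $\Phi(x_0)\le F(\bar x)+2/N$. Therefore
$$\Phi(x_t)-F^*\le\Delta-\frac\Delta{2304\Lambda^2}+\frac{96\Lambda^2}{T\Delta}+\frac{2\Lambda}{\sqrt T}+\frac2N .$$
Since $\Delta\sqrt T\ge10^5\Lambda^3$, the last three terms total at most $\kappa\Delta$. The right side is thus at most $(1-\kappa)\Delta$.

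In both cases, the inequality $F(\Pi(x))\le\Phi(x)$ finishes the proof. ∎

### B.4 Excess risk and running time

*Proof of Theorem 2.1 (utility).* First consider the exact run of Algorithm 2. The stream is i.i.d., and $F(x_{\rm init})-F^*\le1$. Apply Lemma 2.5 to each phase, conditionally on the earlier phases. Since $(1-\kappa)^K\le e^{-\Lambda}\le\Delta_*$, the last point has excess risk at most $\Delta_*$, except with probability $Ke^{-\Lambda^2/4}\le1/N$.

Next we compare the true run with the exact run. All samples are i.i.d., so the sequence of sample *values* in the stream is independent of the $m$ cyclic shifts. The exact run depends only on these values and on its own noise. We may therefore condition on the entire exact run, and the shifts remain independent and uniform.

Fix a block of length $\ell>n$ and a user $o$. The block meets $s\le3\ell/n$ rounds. By (1), $Y_o$ is a sum of $s$ independent vectors of norm at most $2$. Its expectation is $\bar Y$, and $\mathbb E\|Y_o-\bar Y\|_2\le2\sqrt s$. By McDiarmid's inequality, except with probability $e^{-\Lambda^2/2}$,
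$$\|Y_o-\bar Y\|_2\le(2+2\Lambda)\sqrt s\le\tau/4 .$$
Take a union bound over at most $N$ blocks and $n$ users. By Lemma B.1 and induction on time, the true run equals the exact run and all scores are $0$, except with probability $1/N$.

If $m>1$, the final test then fails with probability at most $e^{-n\varepsilon/1056}\le1/N$. The output always lies in $\mathcal X$, so its excess risk never exceeds $1$. The expected excess risk is therefore at most $\Delta_*+3/N$.

Finally, a block of length $\ell$ costs $O(\ell d\Lambda)$ operations, and the block lengths total at most $N\Lambda$. ∎

*Proof of Corollary 2.2.* We use a folklore conversion for finite output sets. Let $\Gamma$ be the grid of spacing $1/(nd)$ in $x_{\rm init}+[-1,1]^d$, so that $|\Gamma|\le(3nd)^d$. Run Algorithm 2 with privacy parameters $\varepsilon/2$ and $\delta=\varepsilon/(2n|\Gamma|)$, and round its output to $\Gamma$. With probability $1/n$, replace the result by a uniform point of $\Gamma$.

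Every grid point now has probability at least $1/(n|\Gamma|)$. So its probabilities on neighboring datasets have ratio at most $e^{\varepsilon/2}+\delta n|\Gamma|\le e^\varepsilon$. Finally, apply $\Pi$. These steps add $O(1/n)$ to the risk, and $\log(1/\delta)=O(d\log(3nd/\varepsilon))$. ∎

## C Proof of Theorem 3.1

Notation in this appendix is independent of Appendix B. Put
$$\beta:=\frac1{4\sqrt k},\qquad\gamma:=\frac1{16k}.$$
Let $V=(v_1,\dots,v_k)$ be a uniformly random orthonormal frame. For a point $x$, write $c_j(x):=\langle x,v_j\rangle$, and let $r(x)$ be the distance from $x$ to the span of $V$.

### C.1 The hard field

Define the norm $\|\omega\|_\circ:=\max\{\|\omega\|,\ \max_j|\langle\omega,v_j\rangle|/\gamma\}$ and the compact convex set
$$Z:=\Big\{(\lambda,\omega)\in\mathbb R^k_{\ge0}\times\mathbb R^d:\ \sum_j\lambda_j+\|\omega\|_\circ\le1\Big\}.$$
Given $x$, let $(\lambda,\omega)\in Z$ be a point that maximizes over $Z$ the linear function
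$$(\lambda',\omega')\mapsto\sum_j\pi_j\lambda'_j+\langle x-\beta\omega,\omega'\rangle,\qquad\pi_j:=c_j(x)+\beta\Big(3-\frac jk\Big)-\beta\sum_{l\le j}\lambda_l.\tag{6}$$
The coefficients depend on $(\lambda,\omega)$, so this condition is a variational inequality on $Z$. Its operator is affine and strongly mon, because for every $\lambda\in\mathbb R^k$
$$\sum_j\lambda_j\sum_{l\le j}\lambda_l=\tfrac12\|\lambda\|^2+\tfrac12\Big(\sum_j\lambda_j\Big)^2 .$$
It therefore has a unique solution. Define
$$G(x):=\sum_j\lambda_jv_j+\omega .$$

**Lemma C.1.**

1. *$G$ is continuous and monotone, and $\|G\|\le1$.*
2. *$\operatorname{Gap}(x)\ge c_k(x)+\beta/2$ for all $x\in\mathcal X$.*
3. *For $\|x\|\le5$, we can write $G(x)=b_0x+\sum_{j\ge1}b_jv_j$ with all $|b_j|\le1+5/\beta$, so that the following holds. If $j\ge2$, $\rho\le1/2$ and $|c_{j-1}(x)|,|c_j(x)|\le\rho\,r(x)$, then $|b_j|\le17\rho$. If moreover $\rho\le\gamma$, then $b_j=0$.*

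*Proof.* (1) The norm bound follows from the definition of $Z$. Adding the optimality conditions at two points $x,\tilde x$ gives
$$\langle G(x)-G(\tilde x),x-\tilde x\rangle\ge\beta\big(\tfrac12\|\lambda-\tilde\lambda\|^2+\|\omega-\tilde\omega\|^2\big).$$
This implies both monotonicity and Lipschitz continuity.

(2) Take $u=-\beta\big(4\sum_{j<k}v_j+v_k/2\big)\in\mathcal X$. Try $\omega=0$, with $\lambda$ the $k$-th unit vector. Then $\pi_k=\beta/2$, and $\pi_j<0$ for $j<k$. Also $\langle u,\omega'\rangle\le4\beta k\gamma=\beta/4$ whenever $\|\omega'\|_\circ\le1$. So this point solves (6), and $G(u)=v_k$. Use $u$ in the definition of the gap.

(3) Let $\theta:=1-\sum_j\lambda_j$. By (6), $\omega$ is the Euclidean projection of $x/\beta$ onto $\{\|\omega'\|_\circ\le\theta\}$. If $\theta=0$, then $\omega=0$, and we take $b_0=0$ and $b_j=\lambda_j$.

If $\theta>0$, introduce the smallest Lagrange multiplier for the constraint $\|\omega\|\le\theta$. The remaining constraints separate in the frame $V$. This gives, for some $\nu\ge\beta$,
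$$\omega=\frac1\nu\Big(x-\sum_js_jv_j\Big),\qquad|s_j|=\big(|c_j(x)|-\gamma\theta\nu\big)_+ .$$
Take $b_0=1/\nu$ and $b_j=\lambda_j-s_j/\nu$. The component of $\omega$ orthogonal to $V$ has norm $r(x)/\nu\le\theta$. Under the hypothesis of item 3, it follows that $|s_j|/\nu\le\rho$, and that $s_j=0$ if $\rho\le\gamma$.

It remains to bound $\lambda_j$. If $\lambda_j>0$, then $\pi_j$ equals the maximum of (6). Comparing with unit vectors $\omega'$ orthogonal to $V$ gives $\pi_j\ge r(x)-\beta$. Since $\pi_j\le r(x)/2+3\beta$, we get $r(x)\le8\beta$. The inequality $\pi_j\ge\pi_{j-1}$ now gives
$$\lambda_j\le\frac{c_j(x)-c_{j-1}(x)}\beta-\frac1k\le16\rho-\frac1k .$$
This is impossible if $\rho\le\gamma$. Item 3 follows. ∎

### C.2 The hard distribution

We randomize the coefficients in Lemma C.1 in two steps. First, let $j_0\in\{1,\dots,k+1\}$ be the least index with $\sum_{j\ge j_0}|b_j|\le1$. Select at most one $j\ge j_0$, choosing $j$ with probability $|b_j|$. Replace the selected coefficient by its sign, and the other coefficients with $j\ge j_0$ by zero. Second, round every coefficient without bias to an adjacent multiple of $1/(k+5)$, leaving exact multiples unchanged.

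The resulting *answer* $\hat b_0x+\sum_j\hat b_jv_j$ has mean $G(x)$ and norm at most $1+2+1=4$. Its coefficient vector lies in a fixed set of size $e^{O(k\log k)}$. Say that the answer *uses* $v_j$ if $\hat b_j\ne0$. By construction,
$$\mathbb P(\text{the answer uses }v_j)\le\sum_{l\ge j}|b_l|.\tag{7}$$

In the *ideal experiment*, each new pair $(i_t,x_t)$ is answered with fresh randomness, and a repeated pair receives the same answer as before. We now realize this experiment with i.i.d. samples.

There is a measurable map $H$ from the query ball to $[100M^2]$ that is injective on the distinct points of the ideal experiment with probability at least $0.98$. To see this, take a grid fine enough to separate these points with probability $0.99$. Then label its cells at random, and fix a good labeling by averaging.

A sample from $P_V$ is specified by $100M^2$ independent seeds. It answers at $x$ using seed number $H(x)$. The distribution $P_V$ is monotone. The real and ideal experiments can be coupled so that they coincide unless two distinct query points collide under $H$.

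### C.3 Correlation requires many answers

Write $x_{M+1}:=\hat x$ and $N_0:=\sqrt d/(4\varepsilon)$. Let $N_j(t)$ count the calls before time $t$ that are to new pairs and whose answers use $v_j$.

**Lemma C.2.** *With probability at least $0.97$, there is no collision and the following holds. For all $t\le M+1$, all $j\le k$ and all powers of two $\rho\in[\gamma,1/2]$,*
$$N_j(t)\le\rho N_0\quad\Longrightarrow\quad|c_j(x_t)|\le\rho\,r(x_t).\tag{8}$$

*Proof.* A *table* assigns coefficient vectors to at most $M$ pairs in $[n]\times[100M^2]$. The hypotheses give $M\le d^{0.6}$ and $k\le d^{0.1}$. So there are at most $\exp(O(d^{0.7}\log d))$ tables.

A table $\mathcal T$ and a frame $V$ define a dataset $\mathcal D(\mathcal T,V)$ as follows. At a point $x$, sample $i$ looks up $(i,H(x))$ in the table. It returns the corresponding combination of $x,v_1,\dots,v_k$, clipped to norm $4$. If there is no entry, it returns zero. These fields need not be monotone, but the privacy guarantee applies to them.

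Fix $t,j,\rho$, and a table in which at most $\rho N_0$ entries use $v_j$. Let $B$ be the event that $|c_j(x_t)|>\rho\,r(x_t)$. Let $\mathcal D_0$ be obtained from $\mathcal D(\mathcal T,V)$ by replacing each sample that has such an entry with the zero field.

The dataset $\mathcal D_0$ does not involve $v_j$. Given the run on $\mathcal D_0$ and the other frame vectors, $v_j$ is uniform on the unit sphere of a space of dimension at least $d/2$. On $B$, its absolute cosine with the projection of $x_t$ onto that space exceeds $\rho/\sqrt2$. Hence
$$\mathbb P_{\mathcal D_0}(B)\le2e^{-\rho^2d/8}.$$
By (P3), for each $V$, the order-two Rényi divergence between the two sequences of iterates is at most $\varepsilon^2(\rho N_0)^2=\rho^2d/16$. Apply Cauchy–Schwarz, and then Jensen's inequality over $V$:
$$\mathbb P_{\mathcal D(\mathcal T,V)}(B)\le\big(e^{\rho^2d/16}\,\mathbb P_{\mathcal D_0}(B)\big)^{1/2}\le2e^{-\rho^2d/32}\le e^{-\Omega(d^{0.8})}.$$

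Use the same frame and the same algorithm coins for all tables. By a union bound over $\mathcal T,t,j,\rho$, none of these events occurs with probability at least $0.99$.

If there is no collision, the real run up to the choice of $x_t$ equals the run on $\mathcal D(\mathcal T,V)$, where $\mathcal T$ records the first $t-1$ real answers. Exactly $N_j(t)$ entries of this table use $v_j$. This proves (8). ∎

### C.4 The chain advances slowly

*Proof of Theorem 3.1.* Divide time into stages $s=1,2,\dots$ of length $\tau:=\lfloor N_0/300\rfloor$. By the bound on $M$, time $M+1$ lies in a stage $s\le k/2$. For $j>s$, put
$$\rho_{s,j}:=\max\{2^{s-j},\gamma\}.$$
Call a time $t$ in stage $s$ *regular* if $|c_j(x_t)|\le\rho_{s,j}\,r(x_t)$ for all $j>s$.

At a regular time, apply Lemma C.1 with $\rho=\rho_{s,j-1}$. It gives $|b_j|\le34\cdot2^{s-j}$ for every $j\ge s+2$. Here we use that $b_j=0$ when $\rho_{s,j-1}=\gamma$. By (7), a new ideal answer uses $v_j$ with conditional probability at most $68\cdot2^{s-j}$. This bound holds trivially for smaller $j$.

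Stop the ideal experiment just before answering at the first irregular time. Up to the end of stage $s$, the conditional probabilities of using $v_j$, for $j>s$, total at most
$$136\,\tau\,2^{s-j}\le\rho_{s,j}N_0/2 .$$
By Chernoff's inequality for adapted indicators, the number of uses exceeds $\rho_{s,j}N_0$ with probability at most $e^{-\gamma N_0/6}$. Since $\gamma N_0\ge d^{0.4}/64$, these count bounds hold for all $s<j\le k$ with probability at least $0.99$.

Intersect this event with that of Lemma C.2. Suppose there were a first irregular time $t$, in stage $s$. Then $N_j(t)\le\rho_{s,j}N_0$ for every $j>s$, and (8) would make $t$ regular. So every time is regular. In particular, since $r(\hat x)\le1$,
$$|c_k(\hat x)|\le\max\{2^{-k/2},\gamma\}\le\beta/4 .$$
By Lemma C.1, $\operatorname{Gap}(\hat x)\ge\beta/4$ with probability at least $0.96$. The gap is never negative, so its expectation is at least $\beta/8=1/(32\sqrt k)$. Some fixed frame $V$ attains this bound, and we take $P=P_V$. ∎

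## D Limitations

The constants and the powers of $\Lambda$ in Theorem 2.1 are large, and we have not tried to optimize them. The algorithm queries points outside $\mathcal X$, so the losses must be defined there. Operations are counted in the usual real-number model. We claim optimality under pure DP only for $m=1$.

Theorem 3.1 does not settle the complexity of private VIs for all algorithms. It assumes high dimension and concentrated-DP query points, and its samples are monotone only on average. It leaves open algorithms with non-private query points, algorithms that satisfy only approximate DP, and algorithms that exploit monotonicity of each sample or a saddle-point structure.

Finally, we have not determined whether a variant of Algorithm 1 that recomputes its stored gradients falls within the proxy-oracle model of [MN25]. None of our proofs relies on their theorem.
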